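# Stable Recurrent Models Have No False C¹ Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the asymptotic simulation error of exponentially stable recurrent models of fixed order, whose static nonlinearity can be adjusted freely. The data are bounded, stationary and ergodic, and the loss is convex and continuously differentiable. It is proved that every local minimum in the $C^1$ norm of the nonlinearity is global, and is optimal among all causal predictors with the same output map. Nothing is assumed about the order or gain of the system, or about the input spectrum. Consequently, an order that is too low admits no best model, not even locally. The result fails in every Hölder norm $C^{1,a}$. The paper also treats recursive ADAM, for a Markov input and a quadratically contracting system in the model structure. With a wide network, a small gain and a slow second moment filter, the algorithm either reaches a prescribed accuracy or leaves a compact set of nondegenerate models, for almost every initial parameter.

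## I. INTRODUCTION

Convergence theory for recurrent neural networks (RNNs) usually ends at the stationary points of the criterion. Wigren, Zhang and Mattsson [1] consider an RNN made of a delay chain and one static network. They train it by a recursive form of ADAM [2], and use averaging [3] to obtain convergence to an invariant set or to the boundary of the model set. As they point out, the invariant set may contain suboptimal models along with the true system. The analysis of real-time recurrent learning in [4] also ends at stationary points. This leaves the question of whether a wrong model can be a local minimum, however flexible the static network is.

In linear system identification it can. The output error criterion is unimodal for white inputs under conditions on the model orders [5], but coloured inputs can create false minima [6]. Global convergence is proved in [7] under a restriction on the characteristic polynomial, and a unimodality result for Kalman filter identification appears in [8]. For nonlinear RNNs, optimality of the limits of training is proved in [9], with infinitely many hidden states and a target of finite memory. Critical points in function space are shown to be optimal in [10] for feedforward compositions of near-identity maps, which lose no information. A recurrent model of fixed order generally does lose information.

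The main idea of the paper is that such a model has unused memory in the fine structure of its state. Related ideas are signalling through a state [11] and information embedding with dithered quantizers [12]. The closest landscape result appears to be that principal curves in the plane are saddle points [13]. Here the information has to survive arbitrarily many passes through one and the same map, while that map and its Jacobian hardly change.

The first and main contribution, Theorem 1, shows that every $C^1$ local minimum among stable models is optimal among all causal predictors with the same output map. It holds for all bounded stationary ergodic data, including coloured, binary and periodic inputs. Secondly, Theorem 2 shows that $C^1$ cannot be replaced by any $C^{1,a}$. The third contribution assumes a Markov input and a contracting system in the model structure. Every wrong model with non-repeating output then has a direction of negative curvature (Theorem 3). This removes the suboptimal limits of ADAM up to any given tolerance, for wide networks, suitable tuning and almost every initial value (Theorem 4). As in [1], exit from the model set is not excluded.

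Section II defines the model and the algorithm, and Section III develops the perturbation analysis. Local minima are treated in Section IV and ADAM in Section V. Section VI concludes.

## II. THE RECURRENT MODEL AND THE ALGORITHM

### A. Model Structure

Time is counted in samples. The model is

$$
\begin{aligned}
z(t)&=g(\varphi(t))\in\mathbb R^r,\qquad \varphi(t)=(s(t),u(t)),\\
s(t)&=(z(t-1),\dots,z(t-n)),\\
\hat y(t)&=Cs(t)=\textstyle\sum_{j=1}^nC_jz(t-j).
\end{aligned}\tag{1}
$$

The integers $n,r\ge1$ and the matrix $C$ are fixed, and the function $g$ is to be learned. The choice $n=1$ gives an unstructured RNN.

The choice $r=1$ gives the structured RNN of [1]. There, $\hat x_{i+1}$ is the $i$th forward difference quotient of $\hat x_1$ with sampling period $T_s$, and the $n$th quotient equals $f(\hat x,u)$. With $z(t)=\hat x_1(t+n)$, the state is $\hat x(t)=Ms(t)$ for an invertible $M$. Then $g$ equals $T_s^nf(Ms,u)$ plus a fixed linear function of $s$.

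Let $X\subset\mathbb R^{nr}$ and $U$ be compact convex sets with nonempty interiors. For functions on $X\times U$, write $\|h\|_0=\max|h|$ and $\|h\|_1=\|h\|_0+\|\nabla h\|_0$. The state map is $G(s,u)=(g(s,u),s_1,\dots,s_{n-1})$. The set $\mathcal S$ of *stable models* consists of all $g\in C^1(X\times U)$ such that:

- $G$ maps $X\times U$ into the interior of $X$;
- for some $k$, the state Jacobian of the $k$-step map has norm less than one, for all initial states in $X$ and inputs in $U$.

By compactness, $\mathcal S$ is open in $C^1$. The $k$-step maps have Lipschitz constants at most $c\rho^k$, with $\rho<1$ and $c$ locally uniform in $g$. Hence (1) has a unique solution in $X$ on $t\in\mathbb Z$. It is causal and continuous in the input sequence. Convergence in distribution and continuity in sequences refer to the product topology, and $c$ denotes constants that may change.

The criterion is

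$$V(g)=E[\ell(y(0),\hat y(0))].\tag{2}$$

Let $\mathcal F_t$ be generated by $u(\tau)$, $\tau\le t$. Define $V^\star$ as the infimum of (2) when $z(t)$ is allowed to be *any* bounded, measurable, time-invariant function of these inputs. This benchmark has unlimited memory. For the squared loss and $\hat y(t)=z(t-n)$, it is attained by $\hat y(t)=E[y(t)\mid\mathcal F_{t-n}]$.

### B. Algorithm

The networks of finite width have the form

$$g_\theta(\varphi)=g^0(\varphi,\theta^0)+\sum_{i=1}^N\theta_i\tanh(c_i^\top\varphi+c_{i0}),\qquad\theta=(\theta^0,\theta_1,\dots,\theta_N).\tag{3}$$

Here $g^0$ is any real analytic model, for example a fully trained network. The pairs $(c_i,c_{i0})$ are fixed and form a dense sequence, as independent Gaussian draws do w.p.1. The span of all the units is then dense in $C^1(X\times U)$ [14, Theorem 4.1].

With element-wise squares, roots and quotients, recursive ADAM is

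$$
\begin{aligned}
\varepsilon(t)&=y(t)-C\hat s(t),\qquad\psi(t)=(C\Psi(t))^\top,\\
m(t)&=\beta_1m(t-1)-(1-\beta_1)\psi(t)\varepsilon(t),\\
v(t)&=\beta_2v(t-1)+(1-\beta_2)(\psi(t)\varepsilon(t))^2,\\
\hat\theta(t)&=\hat\theta(t-1)-\alpha(t)\frac{m(t)/(1-\beta_1^t)}{\sqrt{v(t)/(1-\beta_2^t)}+\epsilon_0},\\
\hat s(t+1)&=G_{\hat\theta(t)}(\hat s(t),u(t)),\\
\Psi(t+1)&=\partial_sG\,\Psi(t)+\partial_\theta G.
\end{aligned}\tag{4}
$$

The derivatives are evaluated at $(\hat s(t),u(t),\hat\theta(t))$. Initially $\hat s(1)\in X$, and $\Psi(1)$, $m(0)$, $v(0)$ are zero.

## III. PERTURBATION ANALYSIS

### A. Conditions

Only two conditions are used in Sections III and IV.

- **A1:** The data $\{(u(t),y(t))\}$ are strictly stationary, ergodic and bounded, with $u(t)\in U$.
- **L1:** The loss $\ell(y,\hat y)$ is convex and differentiable in $\hat y$. Both $\ell$ and $\nabla_{\hat y}\ell$ are jointly continuous.

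### B. The Perturbation Tool

Fix $g\in\mathcal S$ and put $A_j(t)=\partial_{s_j}g(\varphi(t))$. Let $(Bx)(t)=x(t-1)$ and $\mathcal A=\sum_{j=1}^nA_jB^j$. By stability, $I-\mathcal A$ has an inverse $L$ on bounded sequences, with

$$(Lx)(t)=\sum_{\tau\le t}\Gamma(t,\tau)x(\tau),\qquad\Gamma(t,t)=I,\qquad|\Gamma(t,\tau)|\le c\rho^{t-\tau}.\tag{5}$$

Define the error signal and its adjoint by

$$e(t)=-\sum_{j=1}^nC_j^\top\nabla_{\hat y}\ell(y(t+j),\hat y(t+j)),\qquad\lambda(t)=\sum_{\tau\ge t}\Gamma(\tau,t)^\top e(\tau).$$

Both are bounded continuous functions of the data. If $x$ is bounded and jointly stationary with the data, a time shift of each term in (5) gives

$$E[e(0)^\top(Lx)(0)]=E[\lambda(0)^\top x(0)].\tag{6}$$

Below, $\mathcal A$, $L$ and $\lambda$ always belong to the fixed model $g$.

*Lemma 1:* Let $g'$ and $g'+h$ be stable models, with signals $z',\varphi'$ and $\tilde z,\tilde\varphi$. As $\|g'-g\|_1+\|h\|_0\to0$, uniformly in time and in the data,

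$$\tilde z-z'=L[h(\tilde\varphi)]+o(\|h\|_0),\tag{7}$$

$$V(g'+h)-V(g')=-E[\lambda(0)^\top h(\tilde\varphi(0))]+o(\|h\|_0).\tag{8}$$

Furthermore, $E[\lambda(0)\mid\mathcal F_0]=0$ implies $V(g)=V^\star$.

*Proof:* Summing the exponentially decaying effects of the perturbations at all earlier times gives $|\tilde z-z'|\le c\|h\|_0$ and $|z'-z|\le c\|g'-g\|_0$. Uniform continuity of $\nabla g$ then gives

$$g'(\tilde\varphi)=z'+\mathcal A(\tilde z-z')+o(\|h\|_0).\tag{9}$$

Since $\tilde z=g'(\tilde\varphi)+h(\tilde\varphi)$, (7) follows. By L1 and stationarity, the criterion changes by $-E[e(0)^\top(\tilde z(0)-z'(0))]+o(\|h\|_0)$. Together with (6) this gives (8).

Finally, let $z^*$ be a competitor in the definition of $V^\star$, and let $x=(I-\mathcal A)(z^*-z)$. Then $x(0)$ is $\mathcal F_0$-measurable. If $E[\lambda(0)\mid\mathcal F_0]=0$, (6) gives $E[e(0)^\top(z^*(0)-z(0))]=0$. By convexity, $z^*$ does no better than $z$. ∎

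It is essential that $h$ is evaluated along the *perturbed* trajectory in (8), and that $\nabla h$ need not tend to zero.

## IV. GLOBAL OPTIMALITY OF LOCAL MINIMA

By Lemma 1, the adjoint of a suboptimal model is correlated with some function of past inputs. That function will be carried forward in the fractional part of $z/\eta$, for a small $\eta$. Preparing the fractional part costs $o(\eta)$ in the criterion, while using it gains a positive multiple of $\eta$.

### A. Separating the Regressors

The first obstacle is that $\varphi(t)$ may take the same value at different times. Call a sequence of stable models $g_k$ and scales $\sigma_k>0$ *admissible* if

$$\|g_k-g\|_1\to0,\qquad\sigma_k\to0,\qquad V(g_k)\le V(g)+o(\sigma_k).$$

An example is $g_k=g$, $\sigma_k=1/k$. Denote the signals of $g_k$ by $z_k,\varphi_k$. The times $t$ and $\tau$ are said to *collide* if $|\varphi_k(t)-\varphi_k(\tau)|\le\sigma_k$.

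Given an admissible sequence, choose $\eta_k>0$ with $\eta_k/\sigma_k\to0$ so slowly that $V(g_k)\le V(g)+o(\eta_k)$. A random dither function $d_k$ is constructed independently of the data:

1. Divide the $\varphi$-space into cubes of diameter $\sigma_k$, using a grid with a uniformly distributed translation.
2. Give the cubes independent values, uniform on $[-\frac12,\frac12]^r$.
3. Mollify the resulting function with radius $\sqrt{\sigma_k\eta_k}$.

Then $d_k$ is uniformly bounded, has zero mean, and satisfies $\eta_k\|\nabla d_k\|_0=O(\sqrt{\eta_k/\sigma_k})\to0$. A given point lies within the mollification radius of a cube boundary with probability $O(\sqrt{\eta_k/\sigma_k})$.

Put $x_k(t)=d_k(\varphi_k(t))$. By Lemma 1, uniformly over the realizations of $d_k$, the models $g_k\pm\eta_kd_k$ have the signals and criteria

$$z_k\pm\eta_kLx_k+o(\eta_k),\qquad V(g_k)\mp\eta_kE[\lambda(0)^\top x_k(0)]+o(\eta_k).\tag{10}$$

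The expectation in (10) is over the data only. An integer $t\ge1$ is called a *period* if $u(t+j)=u(j)$ for all $j$, w.p.1.

*Lemma 2:* There is an admissible sequence such that, for each $t\ge1$ that is not a period, the probability that $t$ and $0$ collide tends to zero.

*Proof:* Define

$$\pi_k=\sum_{t\ge1}2^{-t}P(t\text{ and }0\text{ collide}),$$

and let $\pi_*$ be the infimum of $\liminf\pi_k$ over all admissible sequences. A diagonal selection gives an admissible sequence with $\pi_k\to\pi_*$. Fix this sequence.

For every $\delta>0$, $(g_k,\delta\eta_k)$ is also admissible. Minimality therefore gives, for each $t$,

$$P(\delta\eta_k<|\varphi_k(t)-\varphi_k(0)|\le\sigma_k)\to0.\tag{11}$$

It also gives, for $1\le j\le n$,

$$P\big(t\text{ and }0\text{ collide},\ |(Lx_k)(t-j)-(Lx_k)(-j)|>3\delta\big)\to0.\tag{12}$$

To see this, suppose that (12) fails. Along a subsequence there are then realizations of $d_k$ for which the event has probability at least $\delta'>0$. Choose the signs that make the first order change of the criterion in (10) nonpositive. Then $(g_k\pm\eta_kd_k,\delta\eta_k)$ is admissible. For large $k$ it has no new collisions, because the signals move by $O(\eta_k)=o(\sigma_k)$. By (10) and (11), the collision disappears on the event in (12), apart from a set of vanishing probability. The new value of $\liminf\pi_k$ is thus at most $\pi_*-2^{-t}\delta'$, a contradiction.

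The input, the collision indicators and $x_k$ take values in a compact product space. Pass to a subsequence along which they converge in distribution to $(u,\sim,x)$. On any finite set of times, (11) shows that the following holds with probability tending to one: two times collide exactly when their regressors share a cube, and $x_k(t)$ is the value of the cube containing $\varphi_k(t)$. Using stationarity, the limit therefore has these properties w.p.1:

- The relation $\sim$ is an equivalence relation, and $t\sim\tau$ implies $\varphi(t)=\varphi(\tau)$.
- Given $(u,\sim)$, the sequence $x$ is constant on each class, with independent uniform values on different classes.
- By (12), $t\sim\tau$ implies $(Lx)(t-j)=(Lx)(\tau-j)$ for $1\le j\le n$.

Fix $(u,\sim)$, and let $\mathcal H$ be the space of bounded sequences that are constant on each class. It is closed in the supremum norm. For $t\sim\tau$, the difference $(Lx)(t-j)-(Lx)(\tau-j)$ is an absolutely convergent linear combination of the independent class values. It has zero variance, so all its coefficients vanish. Hence

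$$B^jL\mathcal H\subset\mathcal H,\qquad j=1,\dots,n.\tag{13}$$

The operator $L$ is now removed from (13) by continuation. For $0\le\kappa\le1$, let $L_\kappa=(I-\sum_j\kappa^jA_jB^j)^{-1}$. Its kernel is $\kappa^{t-\tau}\Gamma(t,\tau)$, so these operators are uniformly bounded. When $|\kappa'-\kappa|$ is below a fixed constant,

$$L_{\kappa'}=L_\kappa\sum_{i\ge0}\Big(\sum_{j=1}^n(\kappa'^j-\kappa^j)A_jB^jL_\kappa\Big)^i.$$

Multiplication by $A_j$ preserves $\mathcal H$, since $A_j(t)$ is a function of $\varphi(t)$. Thus (13) passes from $L_\kappa$ to $L_{\kappa'}$. Finitely many steps lead from $L_1=L$ to $L_0=I$, and so $B\mathcal H\subset\mathcal H$.

Applied to the indicator of a class, this shows that $t\sim\tau$ implies $t-1\sim\tau-1$. Hence $t\sim0$ implies $u(t-j)=u(-j)$ for all $j\ge0$. This event contains a one-step shift of itself, so by ergodicity it has probability zero unless $t$ is a period. ∎

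### B. Making the Phases Uniform

Let $\iota$ be the first unit vector of $\mathbb R^r$. Take the sequence of Lemma 2, and put $g_k'=g_k+\eta_kd_k$. These random models tend to $g$ in $C^1$, uniformly in $d_k$. Their *phases* are

$$\xi_k(t)=\iota^\top z_k'(t)/\eta_k\pmod1.$$

*Lemma 3:* The mean of $V(g'_k)$ over $d_k$ is at most $V(g)+o(\eta_k)$. If the input has no period, then the data and $\xi_k$ converge jointly in distribution. In the limit, the phases are i.i.d., uniform and independent of the data.

*Proof:* The first claim follows from (10), since $d_k$ has zero mean.

For the second, consider any subsequential limit in distribution of the data, $\iota^\top z_k/\eta_k$ modulo one, and $x_k$. Denote the last two limits by $\xi^0$ and $x$. By Lemma 2, the regressors at any finite set of times lie in different cubes with probability tending to one. Hence $x$ is i.i.d. uniform, and independent of the data and $\xi^0$.

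By (10), the limiting phase is $\xi^0+\iota^\top Lx$. By (5), its value at time $t$ is $\iota^\top x(t)$ plus a function of the data, $\xi^0$ and earlier values of $x$. Conditionally on these, it is uniform modulo one. ∎

### C. Acting on the Phases

Let $H(u,p,q)\in\mathbb R^r$ be smooth and 1-periodic in the scalars $p$ and $q$. Put $[H]=\sup(|\partial_pH|+|\partial_qH|)$, and define

$$h_k(s,u)=\eta_kH\big(u,\ \iota^\top g'_k(s,u)/\eta_k,\ \iota^\top s_1/\eta_k\big).\tag{14}$$

Then $\|h_k\|_0=O(\eta_k)$ and $\|h_k\|_1\le c[H]+o(1)$. Thus $g'_k+h_k$ is stable for small $[H]$ and large $k$.

For a given phase sequence $\xi$, consider the equations

$$
\begin{aligned}
\Delta&=L[H(u,p,q)],\\
p(t)&=\xi(t)+\iota^\top(\mathcal A\Delta)(t),\\
q(t)&=\xi(t-1)+\iota^\top\Delta(t-1).
\end{aligned}\tag{15}
$$

For small $[H]$, they define a contraction in $\Delta$ on bounded sequences, uniformly in $(u,\xi)$. The solution is a uniform limit of Picard iterates, so it is causal and continuous in $(u,\xi)$. With $\xi$ i.i.d., uniform and independent of the data, define

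$$J(H)=E[\lambda(0)^\top H(u(0),p(0),q(0))].$$

*Lemma 4:* Assume that the input has no period, that $[H]$ is small, and that $J(H)>0$. Then, for all large $k$, some realization of $d_k$ gives $V(g'_k+h_k)<V(g)$.

*Proof:* Let $\tilde z$ be the signal of $g'_k+h_k$, and put $\Delta_k=(\tilde z-z'_k)/\eta_k$. Along the perturbed trajectory, the last argument of $H$ in (14) equals $\xi_k(t-1)+\iota^\top\Delta_k(t-1)$ modulo one. By (9), the middle argument equals $\xi_k(t)+\iota^\top(\mathcal A\Delta_k)(t)+o(1)$.

By (7), $\Delta_k$ therefore solves (15) for $\xi=\xi_k$, with a uniform error $o(1)$. By contraction, it is within $o(1)$ of the exact solution. Equation (8) and Lemma 3 now show that the mean of $V(g'_k+h_k)$ over $d_k$ is at most $V(g)-\eta_kJ(H)+o(\eta_k)$. ∎

It remains to find a function $H$ that transports information.

*Lemma 5:* If $E[\lambda(0)\mid\mathcal F_0]\ne0$, there are functions $H$ with $J(H)>0$ and $[H]$ arbitrarily small.

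*Proof:* Polynomials in finitely many inputs are dense in $L^2(\mathcal F_0)$. Hence there are scalar polynomials $a_1,\dots,a_K$, $K\ge1$, and a vector polynomial $b$ such that

$$\Lambda=E\Big[\lambda(0)^\top b(u(0))\prod_{i=1}^Ka_i(u(i-K-1))\Big]>0.$$

Two properties of (15) are used. First, given the data and the phases before time $t$, $q(t)$ is known and $p(t)$ is uniform modulo one. Secondly, $\Delta=\mathcal A\Delta+H$ gives

$$q(t+1)=p(t)+\iota^\top H(u(t),p(t),q(t)).\tag{16}$$

Let $\chi_0=1$ and $\chi_i(x)=\sqrt2\cos(2\pi ix)$ for $i\ge1$. For a small $\delta>0$, put

$$T_{u,q}(x)=x+\delta\sum_{i=1}^Ka_i(u)\chi_{i-1}(q)\int_0^x\chi_i(x')\,dx'.$$

This is an odd increasing diffeomorphism of $\mathbb R$ that commutes with integer translations. Therefore $D(u,p,q)=T_{u,q}^{-1}(p)-p$ is smooth, 1-periodic in $p$ and $q$, and odd in $p$. In particular it has zero mean in $p$, and $[D]=O(\delta)$.

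First take $H=D\iota$. By (16), the conditional density of $q(t+1)$ modulo one is $T'_{u(t),q(t)}$. The $\chi_i$ are orthonormal, so for $1\le i\le K$,

$$E[\chi_i(q(t+1))\mid\text{data},\ \xi(\tau),\tau<t]=\delta a_i(u(t))\chi_{i-1}(q(t)).$$

Each step thus multiplies the stored value by a new factor and moves it to the next harmonic. After $K$ steps,

$$E[\chi_K(q(0))\mid\text{data}]=\delta^K\prod_{i=1}^Ka_i(u(i-K-1)).\tag{17}$$

Now add a readout, and take $H=D\iota+\gamma b(u)\chi_K(q)$. The term $D\iota$ contributes exactly zero to $J(H)$, because $p(0)$ is still conditionally uniform. By contraction, the solution of (15) changes by $O(\gamma)$. Hence (17) gives

$$J(H)=\gamma\delta^K\Lambda+O(\gamma^2).$$

Choose first $\delta$ and then $\gamma>0$ small. ∎

### D. The Main Result

*Theorem 1:* Assume A1 and L1. If $g\in\mathcal S$ and $V(g)>V^\star$, then every $C^1$ neighbourhood of $g$ contains a stable model with a smaller criterion. Hence every $C^1$ local minimum of $V$ on $\mathcal S$ is global and attains $V^\star$.

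*Proof:* Lemma 1 gives $\bar\lambda=E[\lambda(0)\mid\mathcal F_0]\neq0$. If the input has no period, Lemmas 4 and 5 prove the claim.

Otherwise, let $T$ be the least period. By ergodicity, the input is uniformly distributed over the $T$ shifts of one sequence. By Lemma 2, the corresponding $T$ values of $\varphi_k(0)$ are more than $\sigma_k$ apart for large $k$. Disjoint bump functions then give uniformly bounded $b_k$ with $b_k(\varphi_k(0))=\bar\lambda$ and $\|\nabla b_k\|_0=O(1/\sigma_k)$. The models $g_k+\eta_kb_k$ tend to $g$ in $C^1$, and (8) gives

$$V(g_k+\eta_kb_k)\le V(g)-\eta_kE|\bar\lambda|^2+o(\eta_k).$$

This is less than $V(g)$ for large $k$. ∎

Since a global minimum is also a local one, Theorem 1 has the following consequence for undermodelling.

*Corollary 1:* Assume A1 and L1. If no model in $\mathcal S$ attains $V^\star$, then $V$ has no $C^1$ local minimum on $\mathcal S$. No minimizing sequence then has a $C^1$ limit point in $\mathcal S$.

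For example, a best linear reduced order model in $\mathcal S$ that misses $V^\star$ is not locally optimal among nonlinear models of the same order. As a second example, let $u$ be a measurement of a hidden signal $y$, with $n=1$, $C$ of full row rank and the squared loss. A locally optimal stable predictor with $r$ states must then compute $E[y(t)\mid\mathcal F_{t-1}]$ exactly.

Networks of finite width may still have false minima. Within a compact class, however, the neighbourhoods on which they are minimal shrink as the width grows.

*Corollary 2:* Assume A1 and L1. Let $\mathcal K\subset\mathcal S$ be compact in $C^1$, and let $\mu,\delta>0$. There are $N_0$ and $\gamma>0$ with the following property. Each $g\in\mathcal K$ with $V(g)\ge V^\star+\mu$ admits a combination $h$ of the first $N_0$ units in (3), with $\|h\|_1<\delta$, $g+h\in\mathcal S$ and $V(g+h)\le V(g)-\gamma$.

*Proof:* For each such $g$, Theorem 1 and density give an improving finite combination $h$. By continuity, the same $h$ gives at least half that improvement throughout a neighbourhood of $g$. Take a finite subcover. ∎

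### E. Sharpness of the Norm

*Theorem 2:* For every $a\in(0,1]$, there is a problem with $n=r=1$, an i.i.d. input and the squared loss, that has a $C^{1,a}$ local minimum with $V>V^\star$.

*Proof:* Let $u$ be uniform on $U=[-1,1]$, and let $X=[-2,2]$. Take $\ell=\frac12(y-\hat y)^2$, $\hat y(t)=z(t-1)$ and $y(t+1)=u(t)+u(t-K)$, where $Ka^2>2(2+a)$. The model $g(s,u)=u$ has $V(g)=1/6$, while $V^\star=0$. For $\|h\|_{C^{1,a}}\le1/8$,

$$V(g+h)-V(g)=\tfrac12E[h(\tilde\varphi(0))^2]-E[u(-K)h(\tilde\varphi(0))].\tag{18}$$

Let $b$ be the supremum of $|h(\tilde\varphi(0))|$ over all input sequences. Put $I=[-1+b,1-b]$ and $\nu=\|h\|_{L^2(I\times U)}$. Given the earlier inputs, $\tilde z(-1)$ increases with $u(-1)$, has slope at most two, and covers $I$. The density of $\tilde\varphi(0)$ is therefore at least $1/8$ on $I\times U$. The first term of (18) is thus at least $\nu^2/16$.

The Gagliardo–Nirenberg inequality between $L^2$ and $C^{1,a}$ in two dimensions gives

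$$M_0:=\max_{I\times U}(|h|+|\nabla h|)\le c\nu^{a/(2+a)}.$$

Every reachable state lies in $I'=[-1-b,1+b]$, within $2b$ of $I$. Hence $b\le M_0+b/4$, so $b\le2M_0$. Hölder continuity then gives $|\nabla h|\le cM_0^a$ on $I'\times U$.

A change of $u(-K)$ consequently changes $h(\tilde\varphi(0))$ by at most $4(cM_0^a)^K$. Since $u(-K)$ has zero mean and is independent of the other inputs, the last term of (18) is $O(\nu^{Ka^2/(2+a)})$. The exponent exceeds two, so (18) is nonnegative when $\|h\|_{C^{1,a}}$ is small. ∎

## V. CONVERGENCE OF ADAM TOWARDS THE TRUE SYSTEM

### A. Conditions

The descent in Theorem 1 need not be visible in the Hessian. It is visible under the following additional conditions.

- **A2:** The input is a Markov process.
- **S1:** The loss is $\frac12|y-\hat y|^2$, and $\hat y(t)=z(t-n)$. The data satisfy $y(t)=z^\circ(t-n)+w(t)$, where $z^\circ$ is generated by some $g^\circ\in\mathcal S$, and $w(t)$ has zero mean given the whole input.
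- **S2:** In some inner product norm $|\cdot|_P$, the state map $G^\circ(\cdot,u)$ has Lipschitz constant $\rho_\circ<1$ for all $u\in U$.

A2 covers autoregressive inputs when their lags are included in $u$. S2 holds for every stable linear $g^\circ$, whatever its gain. Under S1, $V^\star=\frac12E|w(0)|^2$.

A model is called *non-repeating* if $P(\iota^\top z(t)=\iota^\top z(0))=0$ for all $t\ne0$. This holds, for example, if $\iota^\top g$ is strictly monotone in $u_1$, and $u_1(t)$ has no atoms given the past inputs and the other components of $u(t)$.

The conditions for the algorithm follow. The argument $(t,\theta)$ denotes a stationary signal for a fixed $\theta$.

- **M1:** $\mathcal K\subset\mathcal S$ is compact in $C^2$, and all its models are non-repeating.
- **M2:** The parameter set $\mathcal D_{\mathcal M}$ is compact. On it, $g_\theta\in\mathcal K$, and all entries of $Q(\theta)=E[(\psi(0,\theta)\varepsilon(0,\theta))^2]$ are positive.
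- **G1:** $\alpha(t)=\bar\alpha/(t+t_0)$, with $\bar\alpha>0$, $\epsilon_0>0$ and $0\le\beta_1<1$.

### B. Negative Curvature

*Theorem 3:* Assume A1, A2, S1 and S2. Let $g\in\mathcal S\cap C^2$ be non-repeating, with $V(g)>V^\star$. Then $V''_g(h):=\frac{d^2}{d\tau^2}V(g+\tau h)|_{\tau=0}<0$ for some $h\in C^2$.

*Proof:* Put $\Delta=L[h(\varphi)]$ and $\bar\Delta=(\Delta(-1),\dots,\Delta(-n))$. Differentiating (1) twice and using (6) gives

$$V''_g(h)=E|\Delta(0)|^2-E\big[\lambda(0)^\top\big(\partial_s^2g[\bar\Delta,\bar\Delta]+2\,\partial_sh\,\bar\Delta\big)\big],\tag{19}$$

where the derivatives are evaluated at $\varphi(0)$. Suppose that (19) is nonnegative for all $h$.

Fix $j\in\{1,\dots,n\}$, a smooth scalar function $a$ and a smooth vector function $b$. Take

$$h=a(\varphi)\sin(\omega\iota^\top g(\varphi)+\vartheta)\,\iota+b(\varphi)\cos(\omega\iota^\top s_j+\vartheta).$$

With $\zeta(t)=\omega\iota^\top z(t)+\vartheta$,

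$$h(\varphi(t))=a(\varphi(t))\sin\zeta(t)\,\iota+b(\varphi(t))\cos\zeta(t-j).$$

All terms of (19) are bounded in $\omega$ except the last one, in which

$$\frac{\partial_sh\,\bar\Delta}{\omega}=a(\varphi(0))\cos\zeta(0)\,\iota\iota^\top(\mathcal A\Delta)(0)-b(\varphi(0))\sin\zeta(-j)\,\iota^\top\Delta(-j)+O(1/\omega).$$

Expand $\Delta$ by (5), average over $\vartheta\in[0,2\pi]$ and $\omega\in[\Omega,2\Omega]$, and let $\Omega\to\infty$. Since the model is non-repeating, every product of trigonometric factors at two different times averages to zero. Only $\sin^2\zeta(-j)$ survives. By dominated convergence, the average of $V''_g(h)/\omega$ tends to

$$E[\lambda(0)^\top b(\varphi(0))\,a(\varphi(-j))].$$

This is nonnegative for both signs of $a$, so it is zero. Hence $E[\lambda(0)\mid\varphi(0),\varphi(-j)]=0$ for $1\le j\le n$.

Apply (6) to $x=(I-\mathcal A)[b(\varphi)]$. It follows that $E[e(0)^\top b(\varphi(0))]=0$ for every $b$. By S1, this means that

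$$E[z^\circ(0)-z(0)\mid\varphi(0)]=0.\tag{20}$$

For $j\ge1$, $\varphi(0)$ is a function of $\varphi(-j)$ and the later inputs. By A2, these inputs are independent of $\mathcal F_{-j}$ given $u(-j)$. Thus (20) at time $-j$ gives $E[z^\circ(-j)-z(-j)\mid\varphi(0)]=0$. Consequently $s(1)=E[s^\circ(1)\mid\varphi(0)]$.

The conditional mean is at least as good an estimate as $G^\circ(\varphi(0))$. By S2,

$$E|s^\circ(1)-s(1)|_P^2\le E|s^\circ(1)-G^\circ(\varphi(0))|_P^2\le\rho_\circ^2E|s^\circ(0)-s(0)|_P^2.$$

Stationarity forces $s=s^\circ$, which contradicts $V(g)>V^\star$. ∎

### C. The Associated ODE

Write $V(\theta)=V(g_\theta)$. The functions $V$ and $Q$ are real analytic near $\mathcal D_{\mathcal M}$. This follows from the analytic implicit function theorem, applied to (1) in the space of continuous functions of the input sequence, since $I-\mathcal A$ is invertible.

Choose a compact neighbourhood $\mathcal D'$ of $\mathcal D_{\mathcal M}$ on which the models are stable and $Q>0$. On $\mathcal D'$, the associated ODE is

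$$\dot\theta=-F(\theta),\qquad F=\nabla V/(\sqrt Q+\epsilon_0).\tag{21}$$

Outside $\mathcal D'$, $F$ is extended smoothly with compact support. This is the normalized gradient direction found in [1], with $\epsilon_0$ retained. The next lemma is an averaging result of the kind in [3], for fixed $\beta_2$.

*Lemma 6:* Assume A1, S1, M1, M2 and G1, and let $T,\delta>0$. If $\beta_2<1$ is close enough to one, the following holds w.p.1 for all large $t_0$. On every interval with $\sum\alpha(t)\le T$, a run of (4) that never leaves $\mathcal D_{\mathcal M}$ stays within $\delta$ of the solution of (21) with the same starting point. Time in (21) is the accumulated gain.

*Proof:* Let $\beta_2>\beta_1^2$. The Cauchy–Schwarz inequality gives $|m|\le c\sqrt v$ element-wise, so each parameter step is $O(\alpha(t))$. The stability constants are uniform on $\mathcal K$. For large $t_0$, the state recursion therefore contracts over blocks of fixed length, and $\Psi$, $m$, $v$ are bounded.

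Let $R(t,\theta)=m(t,\theta)/(\sqrt{v(t,\theta)}+\epsilon_0)$ and $F_{\beta_2}(\theta)=E[R(0,\theta)]$. The recursions for $\hat s$, $\Psi$ and $(m,v)$ form an exponentially stable cascade with Lipschitz couplings. Hence $R$ is bounded and uniformly Hölder continuous in $\theta$. For the same reason, the direction used at time $t$ differs from $R(t,\hat\theta(t-1))$ by $O((\rho^t+1/t_0)^{1/2})$, for some $\rho<1$. The weighted sum of these errors over the intervals in question tends to zero as $t_0\to\infty$.

For fixed $\theta$, the ergodic theorem gives, w.p.1,

$$\sup_{k\ge1}\frac1{k+t_0}\Big|\sum_{t=1}^k\big(R(t,\theta)-F_{\beta_2}(\theta)\big)\Big|\to0,\qquad t_0\to\infty.$$

Summation by parts shows that $\sum\alpha(t)(R(t,\theta)-F_{\beta_2}(\theta))\to0$, uniformly over the intervals. Apply this on a finite net of parameters, and on subintervals of small accumulated gain. The same limit then holds with $\hat\theta(t-1)$ in place of $\theta$.

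Finally, $E[m(0,\theta)]=\nabla V(\theta)$. As $\beta_2\to1$, the mean ergodic theorem gives $v(0,\theta)\to Q(\theta)$ in $L^1$. By equicontinuity this is uniform on $\mathcal D_{\mathcal M}$, so $F_{\beta_2}\to F$ uniformly there. Gronwall's inequality completes the proof. ∎

### D. Convergence to a Prescribed Accuracy

Two published results are used. First, let $V$ be analytic. A bounded $C^1$ curve converges if $\dot V\le-c|\nabla V||\dot\theta|$ with $c>0$, and $\dot V=0$ implies $\dot\theta=0$ [15]. Secondly, consider a $C^1$ diffeomorphism and its fixed points at which the Jacobian has an eigenvalue outside the unit circle. The initial points whose orbits converge to such a point form a null set [16].

*Theorem 4:* Assume A1, A2, S1, S2, M1 and G1, and let $\mu>0$. There is an $N_0$ such that the following holds for every network (3) with $N\ge N_0$, and every $\mathcal D_{\mathcal M}$ satisfying M2. For almost every $\hat\theta(0)\in\mathcal D_{\mathcal M}$, there is a $\bar\beta<1$ such that, for each $\beta_2\in(\bar\beta,1)$, w.p.1 for all large $t_0$, either $\hat\theta(t)$ leaves $\mathcal D_{\mathcal M}$ or

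$$\limsup_{t\to\infty}V(\hat\theta(t))<V^\star+\mu.$$

*Proof:* Expression (19) is continuous in $(g,h)\in C^2\times C^1$. Theorem 3, density and a finite subcover therefore give an $N_0$ such that every $g\in\mathcal K$ with $V(g)\ge V^\star+\mu$ has negative curvature in the span of the first $N_0$ units. The output weights enter (3) linearly. Thus $\nabla^2V(\theta)$ has a negative eigenvalue at every $\theta\in\mathcal D_{\mathcal M}$ with $V(\theta)\ge V^\star+\mu$.

At a stationary point, the Jacobian of (21) is $-W\nabla^2V$, with $W$ positive and diagonal. It is similar to $-W^{1/2}\nabla^2V\,W^{1/2}$, so it has a positive eigenvalue at the points just described. By [16], applied to the time-one map, almost no solution converges to such a point. Fix an initial value outside this null set.

If its ODE solution leaves the closed set $\mathcal D_{\mathcal M}$, Lemma 6 shows that the run must leave too. Otherwise the solution converges by [15], and the limit is stationary with value $V_\infty<V^\star+\mu$.

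By Sard's theorem, the critical values of $V$ on $\mathcal D'$ form a compact null set. Choose $V_\infty<V_1<V_2<V_3<V^\star+\mu$ with no critical value in $[V_1,V_3]$. On this band in $\mathcal D'$, solutions of (21) satisfy $\dot V\le-c<0$.

By Lemma 6, a run that stays in $\mathcal D_{\mathcal M}$ reaches $V\le V_2$. Divide the remaining time into intervals with accumulated gain between one and two. Suppose that one of them starts with $V\le V_2$. For small $\delta$, the comparison solution stays in $\mathcal D'$. It therefore remains below $V_2$, and ends at a level of at most $\max(V_1,V_2-c)$. For small enough $\delta$, the run then has $V\le V_3$ throughout the interval and $V\le V_2$ at its end. Induction completes the proof. ∎

Under S1, $2(V(\theta)-V^\star)$ is the mean square difference between the model output and the noise-free system output. The bound in Theorem 4 therefore measures the distance to the true input-output behaviour.

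## VI. CONCLUSIONS

Stable recurrent models of any fixed order were proved to have no false $C^1$ local minima, for bounded stationary ergodic data and continuously differentiable convex losses. A local minimum attains the optimum of unlimited memory, and if the order does not permit this, no local minimum exists. The statement fails in every norm $C^{1,a}$. For Markov inputs, contracting systems in the model structure and non-repeating models, the suboptimal limits of ADAM were also excluded up to any tolerance, for almost every initial value.

The improving perturbations can be highly oscillatory, and the proofs give no explicit bound on the width or on the tuning. Such bounds remain open, as do conditions that keep the algorithm inside the model set.
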